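# EXPONENTIAL LIFETIMES ARE LEAST FAVORABLE AMONG IFRA LIFETIMES IN A TWO-ARMED BANDIT PROBLEM WITH ONE ARM KNOWN UNDER BATCH SAMPLING

Claude

*Autonomous unpublished manuscript*

Items of two kinds are bought in batches of $m$ at each of $n$ stages. Their lifetimes are distributed as $X$ and $X/u$, where $X$ has a known distribution with mean one and $u$ has a gamma prior with shape greater than one. Only the total lifetime of each batch is recorded. Hamada (1995) obtained the optimal strategy for exponential $X$. We show that, whenever $X$ has an increasing failure rate average (IFRA), his strategy applied to suitably transformed totals earns in expectation at least what it earns in the exponential case, for every value of $u$. Hence the exponential distribution is least favorable in the IFRA class. His critical value is the exact threshold for the unknown arm to be an optimal first choice throughout this class.

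The main step is to prove that the sum of $m$ independent and identically distributed IFRA variables is smaller in the star order than the gamma distribution with shape $m$. For identically distributed summands, this sharpens the closure theorem of Block and Savits from shape $1$ to the best possible shape $m$.

*Key words:* Bandit problem. Batch sampling. Wear-out. IFRA distribution. Star order. Gamma distribution.

## 1. Introduction

Suppose that a user buys $n$ boxes of light bulbs in succession. Each box holds $m$ bulbs of a familiar kind $e_0$ or $m$ bulbs of a new kind $e_1$, and the user wants to maximize the expected total lifetime. Hamada [5] solved this problem for exponential lifetimes by means of critical values $r_{n,m}(\alpha)$. He also observed that a box is equivalent to one gamma observation with shape $m$.

Light bulbs wear out, however, so their lifetimes are not exponential. The standard class of distributions describing wear-out is the IFRA class of Birnbaum, Esary and Marshall [2]. It contains every distribution with increasing failure rate and the lifetime of every coherent system of independent exponential components (see Barlow and Proschan [1]). We ask whether the reward computed in [5] is still guaranteed in this class when the user records only how long each box lasted.

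The bandit problem with one arm known goes back to Bradt, Johnson and Karlin [4]. Yu [11] compared its values under different priors within an exponential family, and Kolnogorov and Grunev [6] studied batch processing of exponential rewards asymptotically. Our question changes the distribution of the observations, and the appropriate tool is Lehmann's [8] comparison of experiments by a quantile transformation. For scale families this comparison is the star order. It has also been applied to dynamic problems, for example by Krishnamurthy [7]. For $m=1$, Lehmann's idea answers our question quickly.

The difficulty lies in the batch. Adding exponential lifetimes loses no information about $u$, but adding other lifetimes generally does. We have to show that the gain from wear-out always covers this loss. The closest earlier result is the theorem of Block and Savits [3] that a sum of independent IFRA variables is IFRA. In the present setting it says that a box is at least as informative as *one* exponential lifetime, whereas we need $m$ of them. It is also classical that the total is dominated in the convex order by a gamma variable with shape $m$ and the same mean, but this is weaker than the star order. For sums of gamma variables with unequal scales, the comparison with a single gamma distribution goes in the opposite direction (Yu [10]). To our knowledge, the comparison proved here is new.

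Section 2 formulates the problem and defines the transformation of the totals. Section 3 proves the star order comparison for every $m$ and every IFRA distribution. Section 4 applies it to the bandit problem.

## 2. Formulation of the problem

Let $G_k$ and $g_k$ be the distribution function and the density of the gamma distribution with integer shape $k\ge1$ and rate $1$. Put $G_k^{-1}(0)=0$ and $G_k^{-1}(1)=\infty$, and write $\bar K=1-K$ for any distribution function $K$. Let $\mathcal S_k$ be the class of distribution functions $K$ with $K(0)=0$ such that

$$G_k^{-1}(K(x))/x\quad\text{is nondecreasing in }x>0. \tag{2.1}$$

This is the meaning of "$K$ is smaller than $G_k$ in the star order". The IFRA class is $\mathcal S_1$.

Let $X$ have a known distribution function $L$ with $L(0)=0$ and mean one, and let $L_m$ be the $m$-fold convolution of $L$. Given $u$, all lifetimes are independent, those of $e_0$ being distributed as $X$ and those of $e_1$ as $X/u$. Pulling the arm $a_i$ yields the total of $m$ lifetimes of $e_i$, which is both the reward and the observation. If a strategy pulls $a_1$ at $N$ of the $n$ stages, its expected reward given $u$ is

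$$mn+m(u^{-1}-1)\,E_u[N]. \tag{2.2}$$

Let $u$ have the prior density $w^\alpha u^{\alpha-1}e^{-wu}/\Gamma(\alpha)$, where $w>0$ and $\alpha>1$. Let $F^L_{n,m}(w,\alpha)$ be the supremum of the prior expectation of (2.2) over all strategies, randomization being allowed. For exponential $L$, this is the function $F_{n,m}(w,\alpha)$ of [5].

A *threshold strategy* is given by constants $b_0,\dots,b_{n-1}$. At stage $j+1$ it pulls $a_1$ if and only if it has pulled $a_1$ at all earlier stages and the observations satisfy $Z_1+\dots+Z_j\ge b_j$. By Theorems 1, 2 and 4 of [5], for exponential $L$ the threshold strategy with

$$b_j=r_{n-j,m}(\alpha+jm)-w \tag{2.3}$$

is optimal, and $a_1$ is not optimal at the first stage when $w<r_{n,m}(\alpha)$.

For general $L$, define the *score* of a total $T$ by

$$Z=G_m^{-1}(L_m(T)).$$

If $L_m$ has an atom at $T$, replace $L_m(T)$ by a uniformly distributed point of $[L_m(T-),L_m(T)]$. The score requires only the percentile of $T$ among boxes of the familiar kind. The *calibrated version* of a threshold strategy uses the scores in place of the totals. The following lemma is an instance of Lehmann's construction [8].

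**LEMMA 1.** *Suppose that $L_m\in\mathcal S_m$, and fix $u>0$. The score $Z$ of a batch of $e_1$ can be coupled with a variable $Z^0$ having distribution $G_m$ so that $Z\ge Z^0/u$ if $u\le1$, and $Z\le Z^0/u$ if $u\ge1$.*

PROOF. Write the total as $S/u$, where $S$ has distribution $L_m$, and let $Z^0$ be the score of $S$. Then $Z^0$ has distribution $G_m$. With $s=G_m^{-1}\circ L_m$, we have $s(S-)\le Z^0\le s(S)$. If $u<1$, then (2.1) gives

$$Z\ge s((S/u)-)\ge s(S)/u\ge Z^0/u.$$

If $u>1$, it gives $Z\le s(S/u)\le s(S-)/u\le Z^0/u$. If $u=1$, take $Z=Z^0$. $\square$

## 3. Comparison of a batch total with the gamma distribution

In this section we prove that $L\in\mathcal S_1$ implies $L_m\in\mathcal S_m$. No condition on the mean is needed. The proof is by induction on $m$. We compare one lifetime with an exponential variable, and the sum of the others with a gamma variable. The two rates may differ, and they are matched at a point chosen in Lemma 6.

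Define $J_k$ on $[0,1]$ by $J_k(G_k(s))=s\,g_k(s)$ and $J_k(1)=0$. Since $J_k'(G_k(s))=k-s$, the function $J_k$ is concave, and it vanishes at both ends. If $K$ has a continuous positive density $f$ on $(0,\infty)$, differentiation of (2.1) shows that $K\in\mathcal S_k$ if and only if

$$v f(v)\ge J_k(K(v))\qquad(v>0). \tag{3.1}$$

Equality holds for $K(v)=G_k(\sigma v)$, for any $\sigma>0$.

**LEMMA 2.** *Let $K\in\mathcal S_k$ have a continuous positive density $f$ on $(0,\infty)$. Let $G(v)=G_k(\sigma v)$, and suppose that $K(q)=G(q)$ for some $q>0$. Then $K/G$ is nondecreasing on $(0,q]$, and $\bar K/\bar G$ is nonincreasing on $[q,\infty)$.*

PROOF. On $(0,q]$ we have $K\le G$. By (3.1) and concavity,

$$vf/K\ge J_k(K)/K\ge J_k(G)/G=vG'/G.$$

On $[q,\infty)$ we have $K\ge G$, and in the same way $vf/\bar K\ge J_k(K)/\bar K\ge J_k(G)/\bar G=vG'/\bar G$. $\square$

**LEMMA 3.** *If $M$ has a Poisson distribution with mean $\sigma$ and $k\ge1$, then*

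$$2E(M-k)^+\Pr(M<k)\ge k\Pr(M=k)\Pr(M\ge k).$$

PROOF. Multiply both sides by $e^{2\sigma}$ and compare the coefficients of $\sigma^i/i!$. For $i<2k$, the coefficient on the right is zero and that on the left is nonnegative. For $i\ge2k$, the coefficient on the left is

$$2\sum_{j<k}(i-j-k)\binom ij\ge\sum_{j<k}(i-2j)\binom ij=\sum_{j<k}\left\{(j+1)\binom i{j+1}-j\binom ij\right\}=k\binom ik,$$

and $k\binom ik$ is the coefficient on the right. $\square$

For $\rho,\sigma>0$, let $X_0$ be exponential with rate $\rho$. Let $Y_0$ be independent of $X_0$, with distribution function $G(v)=G_k(\sigma v)$ and density $g$. Put

$$\delta=\sigma-\rho,\qquad \Pi(v)=E(Y_0-v)^+,\qquad D_\delta(v)=\int_0^v(1-y/v)^{k-1}e^{\delta y}\,dy,$$

with $D_\delta(0)=0$. The function $D_\delta(v)$ is jointly continuous, and it is increasing in $v$. We use the identities

$$\int_0^v(k/\sigma-y)g(y)\,dy=\frac{v\,g(v)}\sigma,\qquad \sigma\Pi(v)=v\,g(v)+(k-\sigma v)\bar G(v). \tag{3.2}$$

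**LEMMA 4.** *For $\rho,\sigma,v>0$ and $k\ge1$,*

$$\sigma\int_0^{D_\delta(v)}e^{\rho y}\,\Pi(v+y)\,dy\le v\,\bar G(v). \tag{3.3}$$

PROOF. By scaling, we may take $v=1$. Write $D=D_\delta(1)$ and

$$\omega_j(y)=e^{-\delta y}(1+y)^j,\qquad I_j=\int_0^D\omega_j(y)\,dy.$$

For every $z>0$,

$$\bar G(z)=e^{-\sigma z}\sum_{j<k}\frac{(\sigma z)^j}{j!},\qquad \sigma\Pi(z)=e^{-\sigma z}\sum_{j<k}(k-j)\frac{(\sigma z)^j}{j!}.$$

Hence (3.3) is equivalent to

$$Q(\sigma):=\sum_{j=0}^{k-1}\beta_j\frac{\sigma^j}{j!}\le0,\qquad \beta_j=(k-j)I_j-1.$$

For fixed $k$, the coefficients $\beta_j$ depend only on $\delta$.

Since $\omega_j(y+z)\le\omega_j(y)\omega_j(z)$ for $y,z\ge0$,

$$I_{j+1}-I_j=\int_0^Dy\,\omega_j(y)\,dy=\iint_{y,z\ge0,\ y+z\le D}\omega_j(y+z)\,dy\,dz\le I_j^2\le I_jI_{j+1}.$$

Thus $j+1/I_j$ is nondecreasing in $j$. Since $\beta_j=I_j(k-j-1/I_j)$, there is $j_0\in\{0,\dots,k\}$ such that $\beta_j>0$ exactly when $j<j_0$. Consequently $Q(\sigma)/\sigma^{j_0}$ is nonincreasing in $\sigma>0$.

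*Case (i): $\delta\le0$.* Let $d(z)=\int_0^z(1-y)^{k-1}e^{\delta y}dy$, so that $d(z)\le z$ on $[0,1]$ and $d(1)=D$. The substitution $y=d(z)$ gives

$$I_0=\int_0^1e^{\delta\{z-d(z)\}}(1-z)^{k-1}\,dz\le\frac1k.$$

Hence $\beta_0\le0$, so all the $\beta_j$ are nonpositive.

*Case (ii): $\delta>0$.* Since $\sigma>\delta$, it suffices to show that $Q(\delta)\le0$. This is (3.3) with $\rho=0$ and $\sigma=\delta$, and we now assume these values. Then $D=G(1)/g(1)$. Put

$$h=g(1)/\bar G(1),\qquad \gamma=\Pi(1)/\bar G(1).$$

The failure rate of $G$ is nondecreasing, so the mean residual life $\Pi/\bar G$ is nonincreasing and $\gamma\le1/h$. In particular, $\Pi(1+y)\le\Pi(1)e^{-y/\gamma}$. Using $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$, we obtain

$$\frac{\sigma}{\bar G(1)}\int_0^D\Pi(1+y)\,dy\le\frac{\sigma\gamma}{1/D+1/(2\gamma)}\le\frac{k-\sigma+h}{1/D+h/2}, \tag{3.4}$$

because $\sigma\gamma=k-\sigma+h$ by (3.2). If $M$ is Poisson with mean $\sigma$, then

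$$G(1)=\Pr(M\ge k),\qquad g(1)=k\Pr(M=k),\qquad E(M-k)^+=g(1)-(k-\sigma)G(1).$$

Lemma 3 therefore gives

$$1/D=k-\sigma+E(M-k)^+/G(1)\ge k-\sigma+h/2.$$

So the right side of (3.4) is at most one. $\square$

**LEMMA 5.** *Let $U$, $V$ and $\tau$ be smooth nonnegative functions on $[0,p]$ with $U(0)=0$, and let $c$ be a constant. Put*

$$W=\tau V'-cV,\qquad \Omega(x)=\int_0^xU'W,\qquad A=\tau U'V-\Omega,$$

*and suppose that $W'\ge0$ and $A\ge0$ on $[0,p]$. Let $\varphi$ and $\psi$ be nonnegative, nondecreasing and continuously differentiable on $(0,p]$, with $\varphi(p)=\psi(p)=1$. Then*

$$\int_0^p(\varphi U)'\{\tau(\psi V)'-c\psi V\}\,dx\ge\Omega(p),$$

*with equality when $\varphi\equiv\psi\equiv1$.*

PROOF. The integrand equals

$$(\varphi\psi\Omega)'+\varphi'\psi\,(UW-\Omega)+\varphi\psi'A+\varphi'\psi'\tau UV.$$

The last three terms are nonnegative, since $UW-\Omega=\int_0^xUW'$. Integrate over $[\varepsilon,p]$ and let $\varepsilon\downarrow0$, noting that $\varphi\psi$ is bounded and $\Omega(0)=0$. $\square$

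Call $K$ a *regular* member of $\mathcal S_k$ if it has a density that is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and the ratio (2.1) has a positive limit at $0$.

**LEMMA 6.** *Let $X$ and $Y$ be independent, with regular distribution functions $L\in\mathcal S_1$ and $K\in\mathcal S_k$ and with densities $f_X$ and $f_Y$. For every $t>0$ there are $\rho,\sigma>0$ such that, with $\mu=1/\rho+k/\sigma$,*

$$\int_0^t\Big(\frac x\rho+\frac{t-x}\sigma\Big)f_X(x)f_Y(t-x)\,dx+(t-\mu)\Pr(X+Y\le t)\ \ge\ E(t-X_0-Y_0)^+. \tag{3.5}$$

PROOF. Throughout the proof, $x$ and $v$ are related by $x+v=t$.

*Step 1. Choice of the rates.* Let

$$\rho(x)=G_1^{-1}(L(x))/x,\qquad \sigma(v)=G_k^{-1}(K(v))/v,\qquad \delta(x)=\sigma(t-x)-\rho(x).$$

These functions extend continuously to $[0,t]$. The continuous function

$$\min\{x-D_{\delta(x)}(v),\ k+1-\delta(x)v\}$$

is negative at $x=0$ and positive at $x=t$. Let $p\in(0,t)$ be one of its zeros, and put $q=t-p$. From now on, $\rho$, $\sigma$ and $\delta$ denote the constants $\rho(p)$, $\sigma(q)$ and $\sigma(q)-\rho(p)$. Then

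$$L(p)=1-e^{-\rho p},\qquad K(q)=G(q), \tag{3.6}$$

$$p\ge D_\delta(q),\qquad \delta q\le k+1, \tag{3.7}$$

and at least one of the inequalities (3.7) is an equality.

Put $\tau=x/\rho+v/\sigma$ and $c=t-\mu$. The event $\{X+Y>t\}$ is the disjoint union of

$$\{X>p,\ Y>q\},\qquad \{X\le p,\ Y>t-X\},\qquad \{Y\le q,\ X>t-Y\}.$$

Hence the left side of (3.5) equals $c\{1-\bar L(p)\bar K(q)\}+B_1+B_2$, where

$$B_1=\int_0^pf_X(x)\{\tau f_Y(v)-c\bar K(v)\}\,dx,\qquad B_2=\int_0^qf_Y(v)\{\tau f_X(x)-c\bar L(x)\}\,dv.$$

By (3.6), the first term is unchanged when $(X,Y)$ is replaced by $(X_0,Y_0)$. We show that this replacement increases neither $B_1$ nor $B_2$. Write

$$\xi=2-x\{(k-1)/v-\delta\}.$$

*Step 2. The integral $B_1$.* Apply Lemma 5 in the variable $x\in[0,p]$, with

$$U=1-e^{-\rho x},\qquad V=\bar G(v),\qquad \varphi=L(x)/U,\qquad \psi=\bar K(v)/V.$$

By Lemma 2 and (3.6), $\varphi$ and $\psi$ have the required properties. Since $g'/g=(k-1)/v-\sigma$, differentiation gives

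$$W'=\frac{g(v)\,\xi}{\rho},\qquad A'=U'V\,\frac{\delta v-k-1}{\sigma},\qquad A(0)=\frac{\rho t\,\bar G(t)}\sigma>0. \tag{3.8}$$

We must verify that $\xi\ge0$ and $A\ge0$ for $x\le p$, that is, for $v\ge q$.

If $\delta q=k+1$, then $\delta v\ge k+1$. Hence $\xi\ge2$ and $A'\ge0$, as required.

Otherwise $p=D_\delta(q)$. Let $\theta=(k-1)/q-\delta$. If $\theta\le0$, then $\xi\ge2$. If $\theta>0$, then $p\le\int_0^\infty e^{-\theta y}dy=1/\theta$, so $\xi\ge2-p\theta\ge1$. Next,

$$A(x)=\rho e^{-\rho x}\Big\{\frac{v\,\bar G(v)}\sigma-\int_0^xe^{\rho y}\,\Pi(v+y)\,dy\Big\},$$

since by (3.2) the right side has the derivative and the initial value in (3.8). Lemma 4 gives $A(p)\ge0$. By (3.8), $A'$ can change sign only from positive to negative, so the minimum of $A$ on $[0,p]$ is attained at an endpoint. Thus $A\ge0$.

*Step 3. The integral $B_2$.* Apply Lemma 5 in the variable $v\in[0,q]$, with

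$$U=G(v),\qquad V=e^{-\rho x},\qquad \varphi=K(v)/U,\qquad \psi=\bar L(x)/V.$$

Lemma 2 again applies to $\varphi$ and $\psi$. Primes now denote derivatives in $v$. We have

$$W'=\rho V\,\frac{k+1-\delta v}\sigma,\qquad A=\frac1\rho\Big\{x\,g(v)V(v)-\int_0^vgV\Big\}=\frac{g(v)V(v)}\rho\,\{x-D_\delta(v)\}.$$

The formula for $A$ holds because both sides have the derivative $-gV\xi/\rho$ and the value $t\,g(0)e^{-\rho t}/\rho$ at $v=0$. By (3.7), $\delta v\le k+1$ and $x\ge p\ge D_\delta(q)\ge D_\delta(v)$. Hence $W'\ge0$ and $A\ge0$.

*Step 4. The comparison variables.* The left side of (3.5) is therefore at least its value for $(X_0,Y_0)$. The first identity in (3.2) is Stein's identity for the gamma distribution (cf. [9]). Applying it to both $X_0$ and $Y_0$ gives

$$\int_0^t\tau\,\rho e^{-\rho x}g(v)\,dx=E[\mu-X_0-Y_0;\ X_0+Y_0\le t].$$

Adding $(t-\mu)\Pr(X_0+Y_0\le t)$ gives $E(t-X_0-Y_0)^+$. $\square$

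**THEOREM 1.** *If $L$ is IFRA, then $L_m\in\mathcal S_m$ for every $m\ge1$.*

PROOF. Suppose first that $\bar L(x)=e^{-x\rho(x)}$, where $\rho(\cdot)$ is smooth, positive and nondecreasing on $[0,\infty)$. Each $L_k$ then has a density $f_k$ that is continuous on $[0,\infty)$ and positive on $(0,\infty)$. Moreover, $L_k(v)\sim\{\rho(0)v\}^k/k!$ as $v\downarrow0$, so $G_k^{-1}(L_k(v))/v\to\rho(0)$.

The assertion holds for $m=1$. Assume that $L_k\in\mathcal S_k$, and put $m=k+1$. Fix $t>0$, and apply Lemma 6 with $K=L_k$. Since the $m$ summands are identically distributed,

$$\int_0^tx\,f_1(x)f_k(t-x)\,dx=\frac tm f_m(t),\qquad \int_0^t(t-x)f_1(x)f_k(t-x)\,dx=\frac{kt}mf_m(t).$$

Therefore (3.5) becomes

$$\frac\mu m\,t f_m(t)+(t-\mu)L_m(t)\ge E(t-X_0-Y_0)^+. \tag{3.9}$$

Write $X_0=\eta_1/\rho$ and $Y_0=(\eta_2+\dots+\eta_m)/\sigma$, where the $\eta_i$ are independent standard exponential variables. Let $s=G_m^{-1}(L_m(t))$, and let $C$ be the event $\{\eta_1+\dots+\eta_m\le s\}$. By symmetry, $E[\eta_i;C]=G_m(s)-s\,g_m(s)/m$ for every $i$. Hence

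$$E(t-X_0-Y_0)^+\ge E[t-X_0-Y_0;\,C]=(t-\mu)G_m(s)+\frac\mu m\,s\,g_m(s).$$

Since $G_m(s)=L_m(t)$, comparison with (3.9) gives

$$t f_m(t)\ge s\,g_m(s)=J_m(L_m(t)).$$

This is (3.1), and the induction is complete.

For a general IFRA distribution, $\rho(x)=-x^{-1}\log\bar L(x)$ is nondecreasing, with values in $[0,\infty]$. Put $\rho(x)=0$ for $x\le0$. Take a smooth probability density $\kappa$ on the real line with support in $[0,1]$, and define

$$\rho_i(x)=\frac1i+\int_0^1\min\{\rho(x-y/i),\,i\}\,\kappa(y)\,dy\qquad(i=1,2,\dots).$$

These functions are smooth, positive and nondecreasing. The corresponding distributions converge weakly to $L$, so their $m$-fold convolutions converge weakly to $L_m$. Property (2.1) passes to the limit at continuity points of $L_m$, and then to all points by right continuity. $\square$

The theorem says that $L_m(t)=G_m(s)$ implies

$$\bar L_m(\lambda t)\le\bar G_m(\lambda s)\qquad(\lambda\ge1).$$

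Equality holds for exponential $L$, so the bound cannot be improved. The closure theorem [3] gives the weaker bound $\bar L_m(t)^\lambda$.

## 4. Application to the two-armed bandit problem with one arm known

We return to distributions $L$ with $L(0)=0$ and mean one.

**THEOREM 2.** *The following statements are equivalent.*

(i) *$L$ is IFRA.*

(ii) *For all $n,m\ge1$, every threshold strategy and every $u>0$, the expected reward of the calibrated version under $L$ is at least that of the original strategy under exponential lifetimes.*

PROOF. Assume (i) and fix $u$. By Theorem 1, Lemma 1 applies, and we use it independently for each batch of $e_1$. The variables $Z_j^0/u$ are distributed as the batch totals of the exponential problem. The number $N$ of pulls of $a_1$ under a threshold strategy is a nondecreasing function of each observation. Hence $E_u[N]$ is at least its exponential value when $u<1$, and at most its exponential value when $u>1$. Statement (ii) follows from (2.2).

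Conversely, assume (ii). Let $H=-\log\bar L$, and take $x$ with $0<H(x)<\infty$. Choose $n=2$, $m=1$, $b_0=0$ and $b_1=H(x)$. A lifetime exceeding $x$ has a score of at least $b_1$. For $u>1$, (ii) and (2.2) therefore give

$$\bar L(ux)\le\Pr\nolimits_u(Z_1\ge b_1)\le e^{-uH(x)}.$$

Thus $H(ux)\ge uH(x)$. This inequality is trivial when $H(x)$ is $0$ or $\infty$, so $L$ is IFRA. $\square$

**THEOREM 3.** *Let $n,m\ge1$, $w>0$ and $\alpha>1$, and let $L$ range over the IFRA distributions with mean one. Then*

(i) $\displaystyle\min_L F^L_{n,m}(w,\alpha)=F_{n,m}(w,\alpha)$, *and the calibrated version of the strategy (2.3) earns at least this amount for every $L$;*

(ii) *$a_1$ is optimal at the first stage for every $L$ if and only if $w\ge r_{n,m}(\alpha)$.*

PROOF. Integrate the inequality of Theorem 2 for the strategy (2.3) with respect to the prior. The exponential distribution is itself IFRA, so (i) follows.

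If $w<r_{n,m}(\alpha)$, then $a_1$ is not optimal for exponential $L$. Suppose that $w\ge r_{n,m}(\alpha)$. Observations from $a_0$ do not depend on $u$ and can be simulated. So, as in [4], all pulls of $a_0$ can be postponed to the end without changing (2.2). It therefore suffices to consider strategies that begin with $a_1$, together with the strategy that never pulls $a_1$ and earns $mn$. The calibrated version of (2.3) begins with $a_1$ and earns at least $F_{n,m}(w,\alpha)\ge mn$. Hence the supremum over strategies that begin with $a_1$ equals $F^L_{n,m}(w,\alpha)$. $\square$

Thus the critical values tabulated in [5] can be used unchanged for bulbs with any IFRA lifetime distribution, provided that each box total is replaced by its score. The resulting strategy need not be optimal for $L$, but its expected reward is never below the exponential optimum.

**REMARKS.** (i) The calibration cannot be omitted. Let $n=2$, $m=1$ and $w=\alpha-5/4$. In the exponential problem, starting with $a_1$ changes the expected reward from $2$ by

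$$-\frac1{4(\alpha-1)}+\frac1\alpha E(Z_1-5/4)^+,$$

where $Z_1$ has its predictive distribution. As $\alpha\to\infty$, $\alpha$ times this quantity tends to $e^{-5/4}-1/4>0$. So for large $\alpha$ the strategy (2.3) starts with $a_1$. Now apply it without calibration to the IFRA lifetime $X\equiv1$. The change in expected reward is

$$-\frac1{4(\alpha-1)}+E[u^{-1}-1;\ u\le4/5].$$

The second term is exponentially small in $\alpha$. For large $\alpha$, the uncalibrated strategy is therefore worse than never trying the new bulb.

(ii) Theorem 1 fails for summands with different distributions. As $\varepsilon\downarrow0$, the distribution of $\eta_1+\varepsilon\eta_2$ tends to $G_1$, which does not belong to $\mathcal S_2$. By the limit argument in the proof of Theorem 1, this sum is outside $\mathcal S_2$ for small $\varepsilon$.
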